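# Convexity Explains the Stability of Bagged Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ma and Sun (2026) on the exact asymptotic instance instability (II) and feature instability (FI) of bagged minimum-norm least squares. The instability is exactly a combination of differences of one function, the risk of the infinite ensemble. This risk is convex in the number of available instances and in the number of available features, so its limit also determines the terms of order $1/n$. We compute that limit from a single entry of a Gaussian pseudoinverse, using only second moments. All sixteen constants of the theorem then follow from one rational function. The proof is self-contained and corrects a misprint in one constant.

**Keywords:** stability, bagging, least squares, proportional asymptotics, convexity.

## 1 Introduction

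A learning algorithm is stable when its predictions react little to the loss of a small part of its input. Bagging is a standard way to obtain this property. Ma and Sun (2026) measured the effect exactly for least squares with both instances and features subsampled. Their theorem splits the instability into four terms. It gives the limit of each term for two kinds of removal and on both sides of the interpolation threshold.

Their proof evaluates the sixteen constants one at a time. It rests on a variance lemma and a bias lemma, each with four cases, and on a long block-matrix calculation in the overparameterized regime. Half of the constants describe terms of order $1/n$, so it appears that one must know the correlation of two fits with error $o(1/n)$. We ask whether this precision is needed:

> *Can the instability of a bagged estimator be read off from its limiting risk?*

It can, in three steps.

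1. We express the instability through differences of the risk of the infinite ensemble. These identities hold at finite $n$ and use only symmetry.

2. We show, by expanding one square, that this risk is convex along each axis. Its one-step differences, suitably scaled, therefore converge to derivatives of its limit. No rate of convergence is required.

3. We find the limiting risk by deleting one row and one column from two overlapping submatrices. This gives a scalar linear equation, the same in both regimes.

The only Gaussian integral we use is $\mathbb E[1/\chi^2_k]=1/(k-2)$. No Wishart identity, block inversion or spectral limit theorem is needed.

Section 2 recalls the definitions, and Section 3 states and discusses the theorem. Appendix S.1 contains the whole proof. Appendix S.2 adds a boundary case. The model-free bounds of Ma and Sun are separate results and are not treated here.

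### 1.1 Related Works

**Stability.** Leave-one-out stability is a classical tool in generalization theory (Bousquet and Elisseeff, 2002). Soloff et al. (2024a,b) bound it for bagged algorithms with bounded outputs. The notion of FI, the resampling coupling and the theorem proved here are due to Ma and Sun (2026). Our contribution is the proof.

**Bagging.** The closest earlier calculation is that of LeJeune et al. (2020), who obtain the limiting risk of underparameterized ensembles subsampled on both axes. Random matrix methods give the risk under instance subsampling (Patil et al., 2023; Du et al., 2023; Wu and Sun, 2023) and under sketching (Patil and LeJeune, 2024). The correlation of two fits that share instances also appears in recent work on cross-validation (Pintelas, 2027). We claim no novelty for the form of the limiting risk, and we use none of these results.

**Proof techniques.** For U-statistics of independent observations, the convexity in Lemma S.1 follows from the variance formula of Hoeffding (1948). We need a version that assumes only symmetry, because the response depends on features outside the subsample. The convergence of slopes of convex functions is standard (Rockafellar, 1970). The two geometric identities behind Lemma S.2 are forms of the pseudoinverse update of Greville (1960), and the first also underlies the negative second moment identity of Tao and Vu (2010). Deleting a row and a column to close an equation is the double leave-one-out idea used by El Karoui et al. (2013). We prove what we need from each of these.

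## 2 Basic Concepts

### 2.1 Stability

Let $f$ be a predictor trained on $n$ instances with $d$ features. Write $f^\ell$ for the predictor trained without instance $i$ ($\ell=-i$) or without feature $j$ ($\ell=-j$). Then II and FI are the averages of $\mathbb E(f(x_0)-f^\ell(x_0))^2$ over $i$ and over $j$, respectively, where $x_0$ is an independent test point. For linear predictors and isotropic $x_0$, this expectation is $\mathbb E\|\beta-\beta^\ell\|^2$. In the model below it does not depend on which $i$ or $j$ is removed.

We write $[k]=\{1,\dots,k\}$. Inner products and norms of matrices are Frobenius.

### 2.2 Instance and Feature Bagging

Round $b=1,2,\dots$ draws a uniform $m$-subset $\mu_b\subseteq[n]$ and a uniform $s$-subset $\nu_b\subseteq[d]$. All draws are independent of each other and of the data. A base learner is fitted on the block $\mu_b\times\nu_b$, and the bagged predictor is the mean of the first $B$ fits. The infinite ensemble is the mean over all blocks of this size.

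## 3 Stability under Model Assumptions

### 3.1 Basic Settings

**Generating distribution.** The matrix $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries and rows $x_i^\top$. The response is
$$y=X\beta^*+\varepsilon,\qquad \beta^*\sim\mathcal N(0,I/d),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
with $X,\beta^*,\varepsilon$ independent. As $n\to\infty$, we assume
$$d/n\to\gamma\in(0,\infty),\qquad m/n\to p\in(0,1],\qquad s/d\to q\in(0,1],\qquad \gamma q\ne p.$$
We take $n$ large enough that $|m-s|\ge3$, so that the second moments below are finite.

**Bagged least square estimator.** Let $G_{\mu,\nu}$ be the Moore–Penrose pseudoinverse of the matrix obtained from $X$ by zeroing all entries outside $\mu\times\nu$. The estimator is
$$\beta=\frac1B\sum_{b=1}^BG_{\mu_b,\nu_b}\,y .$$

**Affected-axis resampling coupling.** The estimator $\beta^\ell$ is formed in the same way from sets $(\mu_b',\nu_b')$.

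- For $\ell=-i$, we keep $\nu_b'=\nu_b$ and draw $\mu_b'$ as an independent uniform $m$-subset of $[n]\setminus i$.
- For $\ell=-j$, we keep $\mu_b'=\mu_b$ and draw $\nu_b'$ as an independent uniform $s$-subset of $[d]\setminus j$.

The redraw requires $m<n$ in the first case and $s<d$ in the second. Accordingly, we take $p<1$ for $\ell=-i$ and $q<1$ for $\ell=-j$. The ratio on the other axis may equal one. Appendix S.2 shows that the limits persist even if the ratio on the affected axis tends to one.

### 3.2 Stability Analysis

Put $D_b=G_{\mu_b,\nu_b}-G_{\mu_b',\nu_b'}$. The four terms of Ma and Sun are
$$\Delta_\ell^{V=}=\mathbb E\|D_1\|^2,\quad \Delta_\ell^{V\ne}=\mathbb E\langle D_1,D_2\rangle,\quad \Delta_\ell^{B=}=\tfrac1d\mathbb E\|D_1X\|^2,\quad \Delta_\ell^{B\ne}=\tfrac1d\mathbb E\langle D_1X,D_2X\rangle .$$

**Table 1.** Limits of the four terms.

| Case | $\Delta_\ell^{V=}$ | $n\Delta_\ell^{V\ne}$ | $\Delta_\ell^{B=}$ | $n\Delta_\ell^{B\ne}$ |
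|---|---|---|---|---|
| II, $\gamma q<p$ | $\frac{2\gamma q(1-p)}{(p-\gamma q)(1-\gamma q)}$ | $\frac{\gamma q^2}{(1-\gamma q^2)^2}$ | $\frac{2\gamma q(1-q)(1-p)}{(p-\gamma q)(1-\gamma q)}$ | $\frac{\gamma q^2(1-q)^2}{(1-\gamma q^2)^2}$ |
| II, $\gamma q>p$ | $\frac{2\gamma q(p-p^2)}{(\gamma q-p)(\gamma q-p^2)}$ | $\frac{\gamma p^2}{(\gamma-p^2)^2}$ | $\frac{2p(1-p)(\gamma^2q-2\gamma pq+p^2)}{\gamma(\gamma q-p)(\gamma q-p^2)}$ | $\frac{p^2(\gamma-p)^2}{\gamma(\gamma-p^2)^2}$ |
| FI, $\gamma q<p$ | $\frac{2\gamma pq(1-q)}{(p-\gamma q)(p-\gamma q^2)}$ | $\frac{q^2}{(1-\gamma q^2)^2}$ | $\frac{2pq(1-q)(p+\gamma-2\gamma q)}{(p-\gamma q)(p-\gamma q^2)}$ | $\frac{q^2(1+\gamma-2\gamma q)}{\gamma(1-\gamma q^2)^2}$ |
| FI, $\gamma q>p$ | $\frac{2\gamma p(1-q)}{(\gamma q-p)(\gamma-p)}$ | $\frac{p^2}{(\gamma-p^2)^2}$ | $\frac{2p(1-q)}{\gamma q-p}$ | $\frac{p^2(1-2p+\gamma)}{\gamma(\gamma-p^2)^2}$ |

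**Theorem 1** (Ma and Sun, 2026, Section 3.2). *In the setting of Section 3.1, for $\ell\in\{-i,-j\}$ and every $B\ge1$,*
$$\mathbb E\|\beta-\beta^\ell\|^2=\sigma^2\Big(\frac{\Delta_\ell^{V=}}B+\frac{B-1}B\Delta_\ell^{V\ne}\Big)+\frac{\Delta_\ell^{B=}}B+\frac{B-1}B\Delta_\ell^{B\ne}.\tag{1}$$
*The quantities $\Delta_\ell^{V=}$, $n\Delta_\ell^{V\ne}$, $\Delta_\ell^{B=}$ and $n\Delta_\ell^{B\ne}$ converge to the entries of Table 1. In particular, the $=$ terms are $\Theta(1)$ and the $\ne$ terms are $\Theta(1/n)$, except that the two bias limits in the first row vanish when $q=1$.*

The exception at $q=1$ is also visible in the original table. Our table differs from that one only in the bottom right entry, which is printed there without the factor $1/\gamma$. This is a misprint. The last display in the original proof of the bias proposition reads
$$\frac{\gamma^{-1}p^2(1-p)^2}{(\gamma-p^2)^2}+\frac{\gamma^{-1}p^2}{\gamma-p^2},$$
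which equals our entry.

The whole table comes from one function. Let $\rho=\min(q,p/\gamma)$, the limit of the rank of a block divided by $d$, and set
$$R(\xi,\zeta)=\frac{\sigma^2+1-2\rho+\rho^2/\zeta}{1-\gamma\rho^2/(\xi\zeta)},\qquad \xi\ge p,\quad \zeta\ge q.\tag{2}$$
The denominator is positive because $\gamma\rho^2<pq$. This is the limiting prediction risk of the infinite ensemble that draws its blocks from $\xi n$ instances and $\zeta d$ features. Write $\Delta_\ell^{=}=\sigma^2\Delta_\ell^{V=}+\Delta_\ell^{B=}$ and $\Delta_\ell^{\ne}=\sigma^2\Delta_\ell^{V\ne}+\Delta_\ell^{B\ne}$. Appendix S.1 shows that
$$\begin{aligned}
\Delta_{-i}^{=}&\to2[R(p,q)-R(1,q)],&\qquad n\Delta_{-i}^{\ne}&\to-\partial_\xi R(1,1),\\
\Delta_{-j}^{=}&\to2[R(p,q)-R(p,1)],&\qquad d\,\Delta_{-j}^{\ne}&\to-\partial_\zeta R(1,1).
\end{aligned}\tag{3}$$
Thus II and FI of the infinite ensemble are the two slopes of its risk.

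Working with limits also avoids a difficulty in the original argument. Its variance lemma, like Lemma 3.3 of LeJeune et al. (2020), asserts an exact formula for two underparameterized fits with independent row sets and $k$ common features: $\mathbb E\langle G,G'\rangle=k/(n-k-1)$. This formula need not hold at finite $n$.

To see this, take $d=s=1$ and $3\le m<n$. The formula would give $\mathbb E\|\bar G\|^2=\mathbb E\|X^\dagger\|^2$, where $\bar G$ is the mean of $G$ over row sets. But $\bar G$ is a left inverse of $X$, and $X^\dagger$ is the unique shortest one. The two differ near $X=(1,\eta,\dots,\eta)^\top$ for small $\eta>0$, where their first entries are close to $m/n$ and $1$. Hence $\mathbb E\|\bar G\|^2>\mathbb E\|X^\dagger\|^2$. Our proof shows that the limiting constants are unaffected.

## 4 Conclusion

The instability of bagged least squares is made of differences of a risk function that is convex along each axis. Its terms of order $1/n$ therefore need no calculation beyond the limiting risk. The reduction to the risk uses only the symmetry of the model under permutations of instances and of features. Gaussianity is needed only to evaluate the limit.

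# Appendix

## S.1 Contents Related to Theorem 1

### S.1.1 Error Analysis

Since $\mathbb E[yy^\top\mid X]=\sigma^2I+XX^\top/d$, we have
$$\Delta_\ell^{=}=\mathbb E\|D_1y\|^2,\qquad \Delta_\ell^{\ne}=\mathbb E\langle D_1y,D_2y\rangle.\tag{S.1}$$
Expanding the squared norm of $\beta-\beta^\ell=B^{-1}\sum_bD_by$ gives (1). The four terms do not depend on $\sigma$, so their limits are determined once we prove (3) for all $\sigma^2\ge1$.

To use convexity, we need room to add instances and features as well as to remove them. We make room by treating part of the noise as $d$ unused features. **From now on $X$ is a $2n\times2d$ standard Gaussian matrix, $\beta^*\sim\mathcal N(0,I_{2d}/d)$, and the noise has variance $\sigma^2-1$.** The estimators $\beta$ and $\beta^\ell$ still use only the top left $n\times d$ corner $X_\circ$. Given $X_\circ$, the first $n$ responses have second-moment matrix $\sigma^2I+X_\circ X_\circ^\top/d$, as before. The quantities (S.1) are therefore unchanged.

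Let $(x_0,y_0)$ be a fresh instance from this model, and let
$$r_{\mu,\nu}=y_0-x_0^\top G_{\mu,\nu}\,y$$
be the test residual of one fit. For $m\le M\le2n$ and $s\le N\le2d$, let $\bar r(M,N)$ be its mean over all $m$-subsets $\mu\subseteq[M]$ and $s$-subsets $\nu\subseteq[N]$. Define the risk
$$R_n(M,N)=\mathbb E\big[\bar r(M,N)^2\big].$$

**Proposition S.1 (Instability as a difference of risks).** *The function $R_n$ is convex in each argument, and*
$$\begin{aligned}
\Delta_{-i}^{=}&=2[R_n(m,s)-R_n(n,s)],&\qquad \Delta_{-i}^{\ne}&=R_n(n-1,d)-R_n(n,d),\\
\Delta_{-j}^{=}&=2[R_n(m,s)-R_n(m,d)],&\qquad \Delta_{-j}^{\ne}&=R_n(n,d-1)-R_n(n,d).
\end{aligned}$$

**Proposition S.2 (Limiting risk).** *If $M/n\to\xi$ and $N/d\to\zeta$, then $R_n(M,N)\to R(\xi,\zeta)$.*

**Proof of Theorem 1.** The two propositions give the limits of $\Delta_\ell^{=}$ in (3) at once. For $\Delta_{-i}^{\ne}$, fix $0<\eta<1-p$ and put $h=\lfloor\eta n\rfloor$. Convexity gives
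$$\frac{R_n(n,d)-R_n(n+h,d)}{h}\;\le\;\Delta_{-i}^{\ne}\;\le\;\frac{R_n(n-h,d)-R_n(n,d)}{h}.\tag{S.2}$$
Multiply by $n$, let $n\to\infty$, and then let $\eta\to0$. Both bounds tend to $-\partial_\xi R(1,1)$. The same argument in the second variable gives $d\,\Delta_{-j}^{\ne}\to-\partial_\zeta R(1,1)$. This proves (3).

Put $c=\sigma^2+1-2\rho$ and $g=\gamma\rho^2$, so that $R(\xi,\zeta)=\xi(c\zeta+\rho^2)/(\xi\zeta-g)$. Then (3) becomes
$$\begin{aligned}
\Delta_{-i}^{=}&\to\frac{2g(1-p)(qc+\rho^2)}{(pq-g)(q-g)},&\qquad n\Delta_{-i}^{\ne}&\to\frac{g(c+\rho^2)}{(1-g)^2},\\[2pt]
\Delta_{-j}^{=}&\to\frac{2p(1-q)\rho^2(\gamma c+p)}{(pq-g)(p-g)},&\qquad n\Delta_{-j}^{\ne}&\to\frac{\rho^2(\gamma c+1)}{\gamma(1-g)^2}.
\end{aligned}$$
Substitute $\rho=q$ if $\gamma q<p$, and $\rho=p/\gamma$ if $\gamma q>p$. The coefficients of $\sigma^2$ are the variance entries of Table 1, and the constant terms are the bias entries.

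The variance entries are positive. For the bias entries, put $\sigma=0$ in these expressions. Then $qc+\rho^2=q(1-q)+(q-\rho)^2$, $c+\rho^2=(1-\rho)^2$, and $\gamma c+1\ge\gamma c+p\ge|p-\gamma q|$. So they are positive unless $\ell=-i$ and $\rho=q=1$. ∎

### S.1.2 Useful Lemmas

**Lemma S.1 (Nested averages).** *Let $(f_S)$ be vectors in a real Hilbert space, indexed by the $k$-subsets of a finite set. Suppose that $\langle f_S,f_{S'}\rangle$ depends only on $|S\cap S'|$. For $|T|\ge k$, let $\bar f_T$ be the mean of $f_S$ over $S\subseteq T$, and write $\varphi(|T|)=\|\bar f_T\|^2$. Then*
$$\langle\bar f_{T'},\bar f_T\rangle=\varphi(|T|)\qquad\text{whenever }T'\subseteq T\text{ and }|T'|\ge k,\tag{S.3}$$
*and $\varphi$ is convex.*

**Proof.** By symmetry, $\langle f_S,\bar f_T\rangle$ is the same for all $S\subseteq T$. Averaging over $S\subseteq T$ identifies this value as $\varphi(|T|)$, and averaging over $S\subseteq T'$ gives (S.3).

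Now let $|T|=N\ge k+2$. For distinct $a,b\in T$, put $\omega=\langle\bar f_{T\setminus a},\bar f_{T\setminus b}\rangle$, which does not depend on the pair. Since $\bar f_T$ is the mean of the $N$ vectors $\bar f_{T\setminus a}$, the number $\varphi(N)$ is a convex combination of $\varphi(N-1)$ and $\omega$. Cauchy–Schwarz gives $\omega\le\varphi(N-1)$, and hence $\omega\le\varphi(N)$. By (S.3),
$$\begin{aligned}
0\le\big\|\bar f_{T\setminus\{a,b\}}-\bar f_{T\setminus a}-\bar f_{T\setminus b}+\bar f_T\big\|^2
&=\varphi(N-2)-2\varphi(N-1)-\varphi(N)+2\omega\\
&\le\varphi(N-2)-2\varphi(N-1)+\varphi(N).\qquad∎
\end{aligned}$$

For the next two lemmas, write $F_{\mu,\nu}=I-G_{\mu,\nu}X$, and let $e_j$ denote a standard basis vector. All blocks of $X$ have full rank almost surely. If $j\notin\nu\cup\nu'$, then the column $Xe_j$ is independent of $(G_{\mu,\nu},G_{\mu',\nu'})$, and both matrices have zero $j$-th row. Hence
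$$\mathbb E\langle F_{\mu,\nu}e_j,F_{\mu',\nu'}e_j\rangle=1+\mathbb E\langle G_{\mu,\nu},G_{\mu',\nu'}\rangle\qquad(j\notin\nu\cup\nu').\tag{S.4}$$

**Lemma S.2 (One wide block).** *Let $\mu\times\nu$ be an $m\times s$ block of a standard Gaussian matrix, for any $m$ and $s\ge m+2$. Then*
$$\mathbb E\|G_{\mu,\nu}\|^2=\frac m{s-m-1}.\tag{S.5}$$
*If moreover $s\ge m+3$, $i\in\mu$ and $j\in\nu$, then*
$$\mathbb E\Big\|F_{\mu,\nu}e_j-\Big(1-\frac ms\Big)F_{\mu,\nu\setminus j}e_j\Big\|^2=\frac{2m(s-m)}{s^2(s-m-2)},\tag{S.6}$$
$$\mathbb E\Big(s\,(G_{\mu,\nu})_{ji}-x_i^\top F_{\mu\setminus i,\nu\setminus j}e_j\Big)^2=\frac{2(s+m-1)}{(s-m)^2-1}.\tag{S.7}$$
*Both errors are $O(1/n)$ when $m$ and $s-m$ are of order $n$.*

**Proof.** Let $P_\mu$ be the orthogonal projector onto the vectors that are supported on $\nu$ and orthogonal to the rows indexed by $\mu$. It has rank $s-m$, and $F_{\mu,\nu}e_j=P_\mu e_j$. We use the following fact twice: the shortest $w$ in the range of an orthogonal projector $P$ with $z^\top w=1$ is $Pz/\|Pz\|^2$.

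First, $G_{\mu,\nu}e_i$ is the shortest $w$ in the range of $P_{\mu\setminus i}$ with $x_i^\top w=1$. Therefore
$$G_{\mu,\nu}e_i=\frac{P_{\mu\setminus i}x_i}{\|P_{\mu\setminus i}x_i\|^2}.\tag{S.8}$$
The denominator is $\chi^2_{s-m+1}$, so $\mathbb E\|G_{\mu,\nu}e_i\|^2=1/(s-m-1)$. Summing over $i$ gives (S.5).

Second, $u_\mu:=F_{\mu,\nu\setminus j}e_j=e_j-G_{\mu,\nu\setminus j}Xe_j$ is the shortest $w$ in the range of $P_\mu$ with $e_j^\top w=1$. So $u_\mu=P_\mu e_j/\|P_\mu e_j\|^2$. Inverting this relation, and using (S.4) and (S.5), we get
$$P_\mu e_j=\frac{u_\mu}{\|u_\mu\|^2},\qquad \mathbb E\|u_\mu\|^2=\frac{s-2}{s-m-2}.\tag{S.9}$$
In particular $\langle P_\mu e_j,u_\mu\rangle=1$. Symmetry among the columns gives $\mathbb E\|P_\mu e_j\|^2=1-m/s$. Expanding the square proves (S.6).

Finally, put $P=P_{\mu\setminus i}$ and $u=u_{\mu\setminus i}$. The pair $(P,u)$ is independent of $x_i$. By (S.8), and by (S.9) for $\mu\setminus i$,
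$$G_{ji}:=(G_{\mu,\nu})_{ji}=\frac{x_i^\top u}{\|u\|^2\,\|Px_i\|^2}.$$
Thus $G_{ji}\,x_i^\top u$ is the squared cosine of the angle between $u$ and $Px_i$. Given $(P,u)$, the direction of $Px_i$ is uniform in a space of dimension $s-m+1$ that contains $u$. Together with (S.5), symmetry and (S.9), this gives
$$\mathbb E[G_{ji}\,x_i^\top u]=\frac1{s-m+1},\qquad \mathbb E\,G_{ji}^2=\frac1{s(s-m-1)},\qquad \mathbb E(x_i^\top u)^2=\frac{s-2}{s-m-1}.$$
Expanding the square proves (S.7). ∎

**Lemma S.3 (Two overlapping blocks).** *Let $\mu,\mu',\nu,\nu'$ be deterministic sets, depending on $n$, such that*
$$\frac{|\mu|}n,\frac{|\mu'|}n\to p,\qquad \frac{|\nu|}d,\frac{|\nu'|}d\to q,\qquad \frac{|\mu\cap\mu'|}n\to\alpha>0,\qquad \frac{|\nu\cap\nu'|}d\to\kappa>0.$$
*Write $G,F$ for the matrices of $(\mu,\nu)$ and $G',F'$ for those of $(\mu',\nu')$. Put $\theta=\rho/q$ and*
$$t=\lim\frac{|\mu\cap\mu'|\,|\nu\cap\nu'|}{\max(|\mu|,|\nu|)^2}=\frac{\gamma\alpha\kappa}{\max(p,\gamma q)^2}.$$
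*Then $t<1$, and*
$$1+\mathbb E\langle G,G'\rangle\to\frac1{1-t},\qquad \frac1d\,\mathbb E\langle F,F'\rangle\to\frac{2-2\rho+\theta^2\kappa}{1-t}.$$

**Proof.** Since $\alpha\le p$ and $\kappa\le q$, we have $t\le\min(p,\gamma q)/\max(p,\gamma q)<1$.

*The first limit.* Transposing $X$ changes neither $\langle G,G'\rangle$ nor $t$, so we may assume that the blocks are wide. Choose $i\in\mu\cap\mu'$ and $j\in\nu\cap\nu'$. Let a subscript $-$ indicate that row $i$ and column $j$ have been deleted from a block.

Only common entries contribute to $\langle G,G'\rangle$, and they all contribute equally in expectation. The variables $x_i^\top F_-e_j$ and $x_i^\top F'_-e_j$ are bounded in $L^2$ by (S.9). So (S.7) and Cauchy–Schwarz give
$$\begin{aligned}
\mathbb E\langle G,G'\rangle&=|\mu\cap\mu'|\,|\nu\cap\nu'|\;\mathbb E[G_{ji}G'_{ji}]\\
&=t\,\mathbb E\big[(x_i^\top F_-e_j)(x_i^\top F'_-e_j)\big]+o(1)\\
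&=t\,\big(1+\mathbb E\langle G_-,G'_-\rangle\big)+o(1).
\end{aligned}\tag{S.10}$$
The last step uses the independence of $x_i$ from $(F_-e_j,F'_-e_j)$, and then (S.4).

Let $L$ be the supremum of $\limsup_n|\mathbb E\langle G,G'\rangle-t/(1-t)|$ over all sequences of sets with the given limiting proportions. It is finite by (S.5). The reduced sets have the same limiting proportions, so (S.10) gives $L\le tL$. Hence $L=0$.

*The second limit.* In both regimes, for every $j\in[2d]$,
$$Fe_j=(1-\theta\,\mathbf 1_{j\in\nu})\,F_{\mu,\nu\setminus j}e_j+o(1)\quad\text{in }L^2 .$$
For $j\notin\nu$ this is trivial. For $j\in\nu$ and a tall block, $Fe_j=0$ and $\theta=1$. For $j\in\nu$ and a wide block, it follows from (S.6), since $|\mu|/|\nu|\to\theta$. The same holds for $F'$. Apply (S.4) and the first limit to the blocks with column $j$ deleted. This gives
$$\mathbb E\langle Fe_j,F'e_j\rangle=\frac{(1-\theta\,\mathbf 1_{j\in\nu})(1-\theta\,\mathbf 1_{j\in\nu'})}{1-t}+o(1).$$
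The error is uniform in $j$, because by symmetry it depends on $j$ only through the two indicators. Sum over the $2d$ columns and divide by $d$. ∎

### S.1.3 Proofs for Appendix S.1.1

**Proof of Proposition S.1.** The model is invariant under permutations of instances and of features. So $\mathbb E[r_{\mu,\nu}r_{\mu',\nu'}]$ depends only on $|\mu\cap\mu'|$ and $|\nu\cap\nu'|$. Fix $N$, and let $f_\mu\in L^2$ be the mean of $r_{\mu,\nu}$ over $\nu\subseteq[N]$. Lemma S.1 applies to this family with $\varphi=R_n(\cdot,N)$, which is therefore convex.

Since $x_0$ is isotropic, we may replace $D_by$ in (S.1) by the scalar $x_0^\top D_by=r_{\mu_b',\nu_b'}-r_{\mu_b,\nu_b}$. Different rounds are independent given the training and test data. Taking $N=d$ and using (S.3), we get
$$\Delta_{-i}^{\ne}=\big\|\bar f_{[n]\setminus i}-\bar f_{[n]}\big\|^2=R_n(n-1,d)-R_n(n,d).$$
Within one round, the two fits have independent row sets and a common feature set, which by symmetry we may take to be $[s]$. Taking $N=s$, we get
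$$\Delta_{-i}^{=}=2\varphi(m)-2\big\langle\bar f_{[n]\setminus i},\bar f_{[n]}\big\rangle=2[R_n(m,s)-R_n(n,s)].$$
Exchanging the roles of $\mu$ and $\nu$ proves the statements for the feature axis. ∎

**Proof of Proposition S.2.** We have $r_{\mu,\nu}=\varepsilon_0+x_0^\top(F_{\mu,\nu}\beta^*-G_{\mu,\nu}\varepsilon)$, where $\varepsilon_0$ is the test noise. For sets as in Lemma S.3, it follows that
$$\mathbb E[r_{\mu,\nu}r_{\mu',\nu'}]=(\sigma^2-1)\big(1+\mathbb E\langle G,G'\rangle\big)+\frac1d\mathbb E\langle F,F'\rangle\;\to\;\frac{\sigma^2+1-2\rho+\theta^2\kappa}{1-t}.\tag{S.11}$$
The case of identical blocks and Cauchy–Schwarz show that the left side is bounded, uniformly over pairs of $m\times s$ blocks.

The risk $R_n(M,N)$ is the mean of the left side over independent uniform sets $\mu,\mu'\subseteq[M]$ and $\nu,\nu'\subseteq[N]$. The two overlaps are hypergeometric, with means $m^2/M$ and $s^2/N$ and variances $O(n)$. By Chebyshev's inequality, they lie within $n^{2/3}$ of their means with probability tending to one.

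Along every sequence of sets in this range, (S.11) holds with $\alpha=p^2/\xi$ and $\kappa=q^2/\zeta$. It therefore holds uniformly over the range. For these values, $\theta^2\kappa=\rho^2/\zeta$ and $t=\gamma\rho^2/(\xi\zeta)$, which gives (2). ∎

## S.2 Contents Related to Sampling Ratios Tending to One

The proof of Theorem 1 is complete. This section extends its limits to sequences such as $m=n-1$.

**Proposition S.3.** *The limits in Table 1 remain valid for $\ell=-i$ when $p=1$ and $m<n$, and for $\ell=-j$ when $q=1$ and $s<d$.*

**Proof.** Only the upper bound in (S.2) needs replacing. Consider instance removal with $p=1$. By (S.3) on the feature axis,
$$\psi(M):=R_n(M,s)-R_n(M,d)=\mathbb E\big(\bar r(M,s)-\bar r(M,d)\big)^2 .$$
Lemma S.1 on the instance axis shows that $\psi$ is convex. Writing $R_n(\cdot,d)=R_n(\cdot,s)-\psi$ and using the convexity of both terms, we get
$$\Delta_{-i}^{\ne}\le\big[R_n(m,s)-R_n(m+1,s)\big]-\frac{\psi(n)-\psi(n+h)}h .$$
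With $h=\lfloor\eta n\rfloor$ as before, $n$ times the last fraction tends to $\partial_\xi R(1,1)-\partial_\xi R(1,q)$ as $n\to\infty$ and then $\eta\to0$. Feature removal is handled in the same way. It therefore suffices to prove
$$\begin{aligned}
\limsup\, n\,[R_n(m,s)-R_n(m+1,s)]&\le-\partial_\xi R(p,q)=\frac{\tau\gamma q}{(p-\gamma q)^2}+\frac{\mathbf 1_{p<\gamma q}}\gamma,\\
\limsup\, d\,[R_n(m,s)-R_n(m,s+1)]&\le-\partial_\zeta R(p,q)=\frac{\tau\gamma p}{(p-\gamma q)^2}+\frac p{|p-\gamma q|},
\end{aligned}\tag{S.12}$$
where $\tau=\sigma^2+1-q$.

Let $A$ be an $m\times s$ block with one row or one column added. Let $G$ be the pseudoinverse of the smaller block, padded with zeros to the size of $A^\dagger$. Each bracket in (S.12) is the mean squared distance of the fits on the $m\times s$ sub-blocks of $A$ from their average. This is at most their mean squared distance from the fit on $A$. Treating the columns outside $A$ as noise, the latter equals
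$$(\tau+o(1))\,\mathbb E\|G-A^\dagger\|^2+\tfrac1d\,\mathbb E\|(G-A^\dagger)A\|^2.\tag{S.13}$$

For wide blocks, one of $G$ and $A^\dagger$ is an orthogonal projection of the other. Indeed, $G=(GA)A^\dagger$ if a row was added, and $A^\dagger=(A^\dagger A)G$ if a column was added. Pythagoras and (S.5) show that $\mathbb E\|G-A^\dagger\|^2$ is asymptotic to $s/(m-s)^2$ for a row and to $m/(m-s)^2$ for a column. By transposition, the same holds for tall blocks.

It remains to evaluate $\mathbb E\|(G-A^\dagger)A\|^2$.

- If a row was added, $GA$ and $A^\dagger A$ are nested orthogonal projectors. The value is the difference of their ranks, $\mathbf 1_{m<s}$.
- If a column was added to a tall block, only that column contributes. The value is $1+\mathbb E\|G\|^2\sim m/(m-s)$.
- If a column was added to a wide block, Pythagoras gives the value $\mathbb E\|GA\|^2-m=\mathbb E\|G\|^2\sim m/(s-m)$.

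Substituting these values in (S.13) proves (S.12). ∎
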